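# On the Monotone Polar and Representable Closures: a Sharp Estimate and the Metrizable Spaces Where They Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno, Martínez-Legaz and Svaiter showed that, in a locally convex space, the representable closure and the monotone polar closure of a nonempty monotone operator $A$ can differ only if its monotone polar is affine, maximal monotone and non-enlargeable. We prove a quantitative form of this theorem. The two closures coincide if and only if, for every $\varepsilon\ge 0$, each point $(x,x^*)$ lying in the $\varepsilon$-enlargements of all maximal monotone extensions of $A$ satisfies $\inf_{(y,y^*)\in A}\langle x-y,x^*-y^*\rangle\le(3+2\sqrt2)\varepsilon$. The constant is optimal in every infinite dimensional normed space. We also prove that, in a metrizable locally convex space, the closures coincide for all nonempty monotone operators exactly when the space is finite dimensional or isomorphic to $\mathbb R^{\mathbb N}$.

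2020 Mathematics Subject Classification: 47H05, 46A03, 47N10

## 1. Introduction

By a theorem of Fitzpatrick [7], a maximal monotone operator is the set on which some lower semi-continuous convex majorant of the duality product touches that product. Operators of this form are called representable. Martínez-Legaz and Svaiter [11] attached two closures to a monotone operator: its least representable extension, and the intersection of its maximal monotone extensions. They proved that these agree in finite dimension. Simons [12] gave an infinite dimensional example in which they do not.

Bueno, Martínez-Legaz and Svaiter [4, Theorem 2.2] proved that the closures can differ only if the operator has a unique maximal monotone extension, which is then affine and non-enlargeable. The same affine alternative appears in the work on unique extensions of Marques Alves and Svaiter [10], Voisei and Zălinescu [14, Proposition 9], and García Ramos, Martínez-Legaz and Simons [8, Lemma 20]. These results are qualitative, and they do not determine the spaces in which the closures can differ.

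The purpose of this paper is to strengthen the theorem of [4] in both respects. We obtain its conclusion from a point that lies only *approximately* in every maximal monotone extension, in the sense of the $\varepsilon$-enlargement. The admissible error is given by an explicit inequality, which holds in all Hausdorff locally convex spaces and is optimal in every infinite dimensional normed space. We then show that, among metrizable locally convex spaces, $\mathbb R^{\mathbb N}$ is up to isomorphism the only infinite dimensional one in which the closures always agree. In particular, they differ for some operator in every infinite dimensional Banach space.

## 2. The two closures and the enlarged polar closure

Throughout, $(X,\tau)$ is a real Hausdorff locally convex space with dual $X^*$, and $Z:=X\times X^*$ carries the topology $\tau\times w^*$. Operators $X\rightrightarrows X^*$ are identified with subsets of $Z$. For $z=(x,x^*)$ and $w=(y,y^*)$ put
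$$\pi(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle,$$
so that $\pi(z-w)=\pi(z)-[z,w]+\pi(w)$.

A set $A\subset Z$ is *monotone* if $\pi(a-a')\ge0$ for all $a,a'\in A$. It is *maximal monotone* if, in addition, no larger set is monotone. The *$\varepsilon$-enlargement* [5] of a maximal monotone operator $M$ is
$$M^\varepsilon:=\{z\in Z\mid \pi(z-b)\ge-\varepsilon,\ \forall b\in M\},\qquad\varepsilon\ge0,$$
and $M$ is *non-enlargeable* if $M^\varepsilon=M$ for all $\varepsilon\geq 0$.

For nonempty $A\subset Z$, the *Fitzpatrick function* $\varphi_A$ and the *margin* $d_A$ are
$$\varphi_A(z):=\sup_{a\in A}\big([z,a]-\pi(a)\big),\qquad d_A(z):=\inf_{a\in A}\pi(z-a)=\pi(z)-\varphi_A(z).$$
The effective domain $\operatorname{ed}(\varphi_A)=\{d_A>-\infty\}$ is convex. It contains the *monotone polar* $A^\mu:=\{d_A\ge0\}$.

An operator is *representable* if it equals $\{h=\pi\}$ for some proper, convex, lower semi-continuous function $h\ge\pi$ on $Z$. Let $A$ be nonempty and monotone. Its *representable closure* $\mathrm{cl}_R(A)$ is the intersection of its representable extensions, and its *monotone polar closure* is $A^{\mu\mu}:=(A^\mu)^\mu$. By Zorn's lemma, $A^\mu$ is the union of the maximal monotone extensions of $A$, and so $A^{\mu\mu}$ is their intersection. Each such extension $M$ is represented by $\varphi_M$ [7]. Hence $\mathrm{cl}_R(A)\subset A^{\mu\mu}\subset A^\mu$.

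**Definition 2.1.** For a nonempty monotone operator $A$ and $\varepsilon\ge0$, the *$\varepsilon$-enlarged polar closure* of $A$ is
$$A^{\mu\mu}_\varepsilon:=\bigcap_{\substack{M\supset A\\ M\text{ max. mon.}}}M^\varepsilon=\{z\mid\pi(z-b)\ge-\varepsilon,\ \forall b\in A^\mu\}=\{\varphi_{A^\mu}\le\pi+\varepsilon\}.$$

Thus $A^{\mu\mu}_0=A^{\mu\mu}$. Our main result is the following.

**Theorem 2.2.** *Let $A:X\rightrightarrows X^*$ be nonempty and monotone. The following are equivalent.*

1. $\mathrm{cl}_R(A)\ne A^{\mu\mu}$.
2. *There are $\varepsilon\ge0$ and $z\in A^{\mu\mu}_\varepsilon$ with $d_A(z)>(3+2\sqrt2)\,\varepsilon$.*
3. *There are $\varepsilon\ge0$, $z\in A^{\mu\mu}_\varepsilon$ and $w\in A^\mu$ with*
$$\sqrt{d_A(w)}>\sqrt\varepsilon+\sqrt{\pi(z-w)+2\varepsilon}.\tag{1}$$
4. *$A^\mu=\operatorname{ed}(\varphi_A)$, this set is affine, maximal monotone and non-enlargeable, and $d_A(z_0)>0$ for some $z_0\in A^\mu$.*

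Theorem 2.2 of [4] is the implication $1\Rightarrow4$. Its hypothesis amounts to item 3 with $\varepsilon=0$ (see Lemma 4.3), and its converse is elementary. The new content is that items 2 and 3 imply item 4 when $\varepsilon>0$.

The second theorem shows that the thresholds in items 2 and 3 cannot be lowered, and gives spaces in which the four conditions do and do not occur.

**Theorem 2.3.**

1. *Suppose that $X$ has a closed metrizable subspace which is neither finite dimensional nor isomorphic to $\mathbb R^{\mathbb N}$.*

   (a) *There is a linear monotone operator $A\subset Z$ with $\mathrm{cl}_R(A)\ne A^{\mu\mu}$.*

   (b) *For all $\varepsilon>0$ and $r>-\varepsilon$ there are a nonempty monotone operator $A$ with $\mathrm{cl}_R(A)=A^{\mu\mu}$ and points $z\in A^{\mu\mu}_\varepsilon$, $w\in A^\mu$ such that*
   $$\pi(z-w)=r,\qquad\sqrt{d_A(w)}=\sqrt\varepsilon+\sqrt{r+2\varepsilon}.$$
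   *For $r=0$ one can take $w=z$, so that $d_A(z)=(3+2\sqrt2)\varepsilon$.*

2. *If $X$ is isomorphic to a product $\mathbb R^I$, then $\mathrm{cl}_R(A)=A^{\mu\mu}$ for every nonempty monotone operator $A$.*

We record two consequences before turning to the proofs.

**Corollary 2.4.** *Let $A$ be nonempty and monotone. Then $\mathrm{cl}_R(A)=A^{\mu\mu}$ if and only if*
$$\pi-\varphi_A\le(3+2\sqrt2)\,(\varphi_{A^\mu}-\pi)\quad\text{on }Z.\tag{2}$$
*In particular, (2) holds whenever the convex hull of $A$ is not monotone.*

*Proof.* For a maximal monotone $M\supset A$ we have $\varphi_{A^\mu}\ge\varphi_M\ge\pi$. So $\varphi_{A^\mu}(z)-\pi(z)$, when finite, is the least $\varepsilon\ge0$ with $z\in A^{\mu\mu}_\varepsilon$. Therefore (2) is the negation of item 2 of Theorem 2.2. If (2) fails, item 4 places $A$ inside an affine monotone set. □

**Corollary 2.5.** *Let $X$ be metrizable. The two closures coincide for all nonempty monotone operators if and only if $X$ is finite dimensional or isomorphic to $\mathbb R^{\mathbb N}$. For a normed space, this happens if and only if it is finite dimensional.*

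*Proof.* Apply Theorem 2.3, and recall that $\mathbb R^{\mathbb N}$ is not normable. □

**Remark 2.6.** By Theorem 2.3, item 2, inequality (2) holds for every nonempty monotone operator in $\mathbb R^n$. Our extremal examples are infinite dimensional, and we do not determine the best constant in $\mathbb R^n$.

## 3. Basic properties of the closures

Let $A$ be nonempty and monotone. It is known that $\mathrm{cl}_R(A)=\{\mathcal S_A\le\pi\}$, where $\mathcal S_A(z)=\sup_{w\in Z}([z,w]-\varphi_A(w))$; see [4, Proposition 3.1 and (9)] or [8, Proposition 1 and Corollary 2]. In terms of the margin this reads
$$\mathrm{cl}_R(A)=\{z\in Z\mid d_A(w)\le\pi(z-w),\ \forall w\in Z\}.\tag{3}$$
We also use the fact that a convex maximal monotone subset of $Z$ is affine; see [10] and, for locally convex spaces, [14, Proposition 5].

The next proposition is essentially contained in [14, Section 3] and [4].

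**Proposition 3.1.** *Let $A$ be nonempty and monotone, and suppose that $T:=\operatorname{ed}(\varphi_A)$ is monotone. Then $T=A^\mu=A^{\mu\mu}$, and $T$ is affine, maximal monotone and non-enlargeable. Moreover,*
$$\mathrm{cl}_R(A)=\{z\in T\mid d_A(z)=0\}.$$

*Proof.* We have $A\subset A^\mu\subset T$. Since $T$ is monotone, $T\subset T^\mu\subset A^\mu\subset T$. Hence $T=A^\mu=A^{\mu\mu}$ is maximal monotone. Being convex, it is affine. It is non-enlargeable because $T^\varepsilon\subset\{d_A\ge-\varepsilon\}\subset T$.

The quadratic form $\pi$ is nonnegative on the subspace $T-T$. Thus $\sqrt{\pi(z-w)}$ is a pseudometric on $T$, and $\sqrt{d_A}$ is the distance to $A$. If $d_A(z)=0$, the triangle inequality gives $d_A(w)\le\pi(z-w)$ for $w\in T$. Outside $T$ we have $d_A=-\infty$, so $z\in\mathrm{cl}_R(A)$ by (3). Conversely, if $z\in\mathrm{cl}_R(A)\subset T$, taking $w=z$ in (3) gives $d_A(z)=0$. □

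## 4. Auxiliary results and proof of Theorem 2.2

We shall lift $Z$ to the null cone of a quadratic form in two more variables, which turns the conditions defining $A^\mu$ into linear inequalities. The lifting is the classical one of conformal geometry. In finite dimension, cones like the cone $\Omega$ below are used to describe the invisible domains of anti-de Sitter geometry [3]. The main step is the following algebraic lemma, which needs no topology.

**Lemma 4.1.** *Let $W$ be a real vector space with a symmetric bilinear form $v\cdot v'$, and put $Q(v):=v\cdot v$. Let $\Lambda\subset W$ satisfy $Q(a)=0$ and $a\cdot a'\le0$ for all $a,a'\in\Lambda$. Define*
$$\Omega:=\{v\in W\mid v\cdot a\le0,\ \forall a\in\Lambda\},\qquad V:=\operatorname{span}\Omega.$$
*Suppose that $e,f\in\Omega$ satisfy $Q(e)=-1$, $Q(f)=1$ and $k:=e\cdot f>1$, and that*
$$v\in\Omega,\ v\cdot e\ge0\ \Longrightarrow\ Q(v)\ge0.\tag{4}$$
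*Then $Q(v)\ge0$ for every $v\in V$ with $v\cdot e=0$.*

*Proof.* The set $\Omega$ is a convex cone containing $\Lambda$.

*Step 1: normalization.* Let $a\in\Lambda$ with $a\cdot e=0$. If $v\in\Omega$ and $v\cdot e\ge0$, then (4) gives
$$Q(v)+2t\,v\cdot a=Q(v+ta)\ge0,\qquad\forall t>0.$$
Since $v\cdot a\le 0$, this forces $v\cdot a=0$. Such vectors $v$ span $V$, because they include $f$, and also $v'+tf$ for any $v'\in\Omega$ and $t$ large. Hence $a$ is orthogonal to $V$.

Every other $a\in\Lambda$ has $a\cdot e<0$. Multiply each of these by a positive number so that $a\cdot e=-k$, and call the resulting set $\Lambda_0$. A vector $v\in V$ then belongs to $\Omega$ if and only if $v\cdot a\le0$ for all $a\in\Lambda_0$.

*Step 2: a section of $\Omega$.* Put $u:=f+ke\in\Omega$ and $L:=1+k^2$. Then $u\cdot e=0$ and $Q(u)=L$. We have the orthogonal decomposition
$$V=\mathbb Re\oplus\mathbb Ru\oplus N,\qquad N:=\{n\in V\mid n\cdot e=n\cdot f=0\},$$
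so it suffices to prove that $Q\ge0$ on $N$. Define
$$B:=\{n\in N\mid u+n\in\Omega\},\qquad\nu:=-\inf_BQ.$$
The set $B$ is convex and contains $0$. By (4), $L+Q(n)=Q(u+n)\ge0$ for $n\in B$. Thus $0\le\nu\le L$.

For $a\in\Lambda_0$, let $m_a$ be the component of $a$ in $N$, and let $\sigma_a:=-a\cdot f\ge0$. The vector $a+f$ lies in $\Omega$ and is orthogonal to $e$. So $Q(a+f)=1-2\sigma_a\ge0$ by (4), and $\sigma_a\le1/2$. Since $(a+f)\cdot u=1-\sigma_a$,
$$a+f=\frac{1-\sigma_a}{L}\,u+m_a.$$
It follows that $Q(m_a)\le Q(a+f)\le1$ and that $u+Lm_a=L(a+f)+\sigma_au\in\Omega$. Therefore
$$Q(m_a)\le1,\qquad Lm_a\in B,\qquad\forall a\in\Lambda_0.\tag{5}$$
For $n\in N$ we have $(u+n)\cdot a=-\sigma_a-k^2+n\cdot m_a$. Hence
$$n\in N,\quad n\cdot m_a\le k^2\ \ \forall a\in\Lambda_0\quad\Longrightarrow\quad n\in B.\tag{6}$$

*Step 3: $\nu=0$.* Let $n\in B$, $a\in\Lambda_0$ and $t>0$. By (5) and convexity, $(n+tLm_a)/(1+t)\in B$. Using also $Q(m_a)\le1$, we get
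$$Q(n)+2tL\,n\cdot m_a+t^2L^2\ge-\nu(1+t)^2.$$
Write $s=tL$ and use $\nu\le L\le L^2$. This yields
$$-n\cdot m_a\le1+s+\frac{Q(n)+\nu}{2s},\qquad\forall n\in B,\ a\in\Lambda_0,\ s>0.\tag{7}$$
Take $s=(k-1)/2$, and let $n\in B$ satisfy $Q(n)+\nu\le2s^2$. Then (7) gives $-n\cdot m_a\le k$ for all $a\in\Lambda_0$. By (6), $-kn\in B$, and so $k^2Q(n)\ge-\nu$. Letting $Q(n)$ tend to $-\nu$, we obtain $k^2\nu\le\nu$. Since $k>1$ and $\nu$ is finite, $\nu=0$.

*Step 4: from $B$ to $N$.* Let $D$ be the convex cone of those $n\in N$ for which $a\mapsto n\cdot m_a$ is bounded above on $\Lambda_0$. By (6), each element of $D$ has a positive multiple in $B$. Hence $Q\ge0$ on $D$ by Step 3, and $-D\subset D$ by (7). In particular, $D$ is a subspace.

Write $v\in\Omega$ as $v=\alpha e+\beta f+n$ with $n\in N$. For all $a\in\Lambda_0$,
$$n\cdot m_a=n\cdot a=v\cdot a+\alpha k+\beta\sigma_a\le|\alpha|k+|\beta|,$$
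so $n\in D$. Since $\Omega$ spans $V$, these components span $N$. Thus $D=N$. □

**Lemma 4.2.** *Let $A$ be nonempty and monotone. If item 3 of Theorem 2.2 holds, then $\operatorname{ed}(\varphi_A)$ is monotone.*

*Proof.* Inequality (1) is strict and the sets $A^{\mu\mu}_\varepsilon$ increase with $\varepsilon$, so we may assume $\varepsilon>0$. Put $d:=d_A(w)\in(0,\infty)$. From (1) we get $(\sqrt d-\sqrt\varepsilon)^2>\pi(z-w)+2\varepsilon$, that is,
$$d-\varepsilon-\pi(z-w)>2\sqrt{\varepsilon d}.\tag{8}$$

Equip $W:=Z\times\mathbb R\times\mathbb R$ with the form
$$(p,\rho,h)\cdot(p',\rho',h'):=\tfrac12\big([p,p']-\rho h'-\rho'h\big),$$
for which $Q(p,\rho,h)=\pi(p)-\rho h$. Let $o:=(0,1,0)$ and $J(p,\lambda):=(p,\pi(p)-\lambda,1)$. Then
$$Q(J(p,\lambda))=\lambda,\qquad2\,J(p,\lambda)\cdot J(p',\lambda')=\lambda+\lambda'-\pi(p-p').\tag{9}$$
Since $A$ is monotone, the set $\Lambda:=\{o\}\cup\{J(a,0)\mid a\in A\}$ is as in Lemma 4.1. Elements of the corresponding cone $\Omega$ have nonnegative last coordinate, and
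$$J(p,\lambda)\in\Omega\iff\lambda\le d_A(p).\tag{10}$$
As $A\subset A^\mu$, we have $d_A(z)\ge-\varepsilon$. Hence the vectors
$$e:=J(z,-\varepsilon)/\sqrt\varepsilon,\qquad f:=J(w,d)/\sqrt d$$
belong to $\Omega$. By (8) and (9), $Q(e)=-1$, $Q(f)=1$ and $e\cdot f>1$.

We check (4). Suppose that $v\in\Omega$, $v\cdot e\ge0$ and $Q(v)<0$. Since $Q(f)=1$, there is $t>0$ with $Q(v+tf)=0$. The vector $v+tf\in\Omega$ has positive last coordinate, so it is a positive multiple of some $J(b,0)$. By (10), $b\in A^\mu$. But $(v+tf)\cdot e>0$, which by (9) means that $\pi(z-b)<-\varepsilon$. This contradicts $z\in A^{\mu\mu}_\varepsilon$. So Lemma 4.1 applies.

Now suppose that $p_1,p_2\in\operatorname{ed}(\varphi_A)$ and $\lambda:=\pi(p_1-p_2)/2<0$. The vector $v_i:=J(p_i,\lambda)$ differs from $J(p_i,d_A(p_i))\in\Omega$ by a multiple of $o\in\Omega$, so $v_i\in V$. By (9), $Q(v_1)=Q(v_2)=\lambda$ and $v_1\cdot v_2=0$. Thus $Q$ is negative definite on a two dimensional subspace of $V$. That subspace contains a nonzero vector orthogonal to $e$, contrary to Lemma 4.1. □

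The last lemma identifies the case $\varepsilon=0$. Its proof is the segment argument of [4, Proposition 4.1].

**Lemma 4.3.** *Let $A$ be nonempty and monotone, and let $z\in A^\mu$. Then $z\notin\mathrm{cl}_R(A)$ if and only if $d_A(w)>\pi(z-w)$ for some $w\in A^\mu$.*

*Proof.* Sufficiency follows from (3). If $z\notin\mathrm{cl}_R(A)$, then (3) gives $p\in Z$ with $\delta:=d_A(p)-\pi(z-p)>0$. For $0<t<1$ put $w_t:=(1-t)z+tp$. For every $a\in A$,
$$\pi(w_t-a)=(1-t)\pi(z-a)+t\pi(p-a)-t(1-t)\pi(z-p)\ge t\delta+t^2\pi(z-p).$$
The right-hand side is positive for small $t$, and it exceeds $\pi(z-w_t)=t^2\pi(z-p)$. □

**Proof of Theorem 2.2.** $1\Rightarrow3$. Take $z\in A^{\mu\mu}\setminus\mathrm{cl}_R(A)$ and $w$ as in Lemma 4.3. Then $d_A(w)>\pi(z-w)\ge0$, which is (1) with $\varepsilon=0$.

$3\Rightarrow4$. Combine Lemma 4.2 with Proposition 3.1, and take $z_0=w$.

$4\Rightarrow1$ and $4\Rightarrow2$. By Proposition 3.1, $z_0\in A^{\mu\mu}\setminus\mathrm{cl}_R(A)$. Item 2 holds with $z=z_0$ and $\varepsilon=0$.

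$2\Rightarrow3$. Here $d_A(z)>0$, so $z\in A^\mu$. Take $w=z$ and use $(1+\sqrt2)^2=3+2\sqrt2$. □

## 5. Biorthogonal systems and proof of Theorem 2.3

Given a biorthogonal system $(e_n,e_n^*)_{n\ge1}$ in $X\times X^*$, let $E$ be the closed linear span of the $e_n$. For $(x,x^*)\in Z$ write
$$\xi_n:=\langle x,e_n^*\rangle,\qquad\eta_n:=\langle e_n,x^*\rangle.$$

We use Dvoretzky's theorem [6] in the following form: for each $m$, every real normed space of sufficiently large dimension (depending only on $m$) has an $m$-dimensional subspace carrying a Euclidean norm $|\cdot|$ with $|\cdot|\le\|\cdot\|\le2|\cdot|$. In the next proof, the first case follows Mazur's method for constructing basic sequences. The second is a biorthogonalization in the manner of Mackey [9].

**Lemma 5.1.** *Under the hypothesis of Theorem 2.3, item 1, there is a biorthogonal system such that, for every $(x,x^*)\in E\times X^*$:*

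1. $\langle x,x^*\rangle=\sum_{n=1}^\infty\xi_n\eta_n$;
2. *if $\xi_{n+1}+\eta_{n+1}=\xi_n-\eta_n$ for all large $n$, then $\liminf_n|\xi_n+\eta_n|=0$.*

*Proof.* By the Hahn–Banach theorem it suffices to find the system in the given closed subspace. So we assume that $X$ itself is infinite dimensional, is not isomorphic to $\mathbb R^{\mathbb N}$, and has its topology defined by seminorms $p_1\le p_2\le\cdots$.

*Case 1: some $\ker p_i$ has infinite codimension.* Discarding finitely many seminorms, we may assume $i=1$. Let $X_0$ be an algebraic complement of $\ker p_1$. It is infinite dimensional, and every $p_i$ is a norm on it. Fix a map $\kappa:\mathbb N\to\mathbb N$ which takes each value infinitely often and satisfies $\kappa(j)\le j$.

We construct finite dimensional subspaces $F_j\subset X_0\cap Y_{j-1}$, and subspaces $X=Y_0\supset Y_1\supset\cdots$ of finite codimension. Given $Y_{j-1}$, apply Dvoretzky's theorem $j$ times, to nested subspaces of $X_0\cap Y_{j-1}$. This gives a subspace of dimension $j^2$ with Euclidean norms $|\cdot|_{i,j}$ such that
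$$|\cdot|_{i,j}\le p_i\le2|\cdot|_{i,j},\qquad i\le j.$$
In it, choose successively $j$ nonzero vectors which are pairwise orthogonal for all $j$ inner products. This is possible because each choice is subject to at most $j(j-1)$ linear conditions. Normalize these vectors in $|\cdot|_{\kappa(j),j}$. We call them the *$j$-th block*, and let $F_j$ be their span.

For each $i\le j$, take a finite $\frac12$-net of the $p_i$-unit sphere of $F_1+\dots+F_j$. For each point of the net, take a linear functional on $X$ which is dominated by $p_i$ and equals $1$ at that point. Let $Y_j$ be the intersection of $Y_{j-1}$ with the kernels of all these functionals. Then
$$p_i(g)\le2p_i(g+y),\qquad g\in F_1+\dots+F_j,\ y\in Y_j,\ i\le j.\tag{11}$$

List the blocks one after another as $(e_n)$. Let $x=\sum_jg_j$ be a finite sum with $g_j\in F_j$. By (11),
$$p_i(g_1+\dots+g_j)\le2p_i(x),\qquad i\le j.$$
In particular $p_1(g_j)\le4p_1(x)$ for all $j$. Hence the $e_n$ are linearly independent, and their coefficient functionals are $p_1$-continuous. Extend these to $e_n^*\in X^*$, and put $P_nx:=\sum_{l\le n}\xi_le_l$.

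If $e_n$ lies in a block $j>i$, orthogonality within that block gives
$$p_i(P_nx)\le p_i(g_1+\dots+g_{j-1})+2p_i(g_j)\le10\,p_i(x).$$
By continuity, $p_i(P_nx)\le 10\,p_i(x)$ for all $x\in E$ and all such $n$. Since $P_nx\to x$ on the span of the $e_n$, the same holds on $E$. This proves item 1, and shows that $\xi_ne_n\to0$ for $x\in E$.

Given $(x,x^*)\in E\times X^*$, choose $i$ and $C$ with $|\langle\cdot,x^*\rangle|\le Cp_i$. Consider the infinitely many blocks $j$ with $\kappa(j)=i$. In these blocks $p_i(e_n)\ge1$, so $\xi_n\to0$ along them. Each of them is orthonormal for $|\cdot|_{i,j}$, so the sum of the $\eta_n^2$ over the block is at most $4C^2$. Thus the block contains an index with $|\eta_n|\le2C/\sqrt j$. We conclude that $\liminf_n(|\xi_n|+|\eta_n|)=0$, which implies item 2.

*Case 2: every $\ker p_i$ has finite codimension.* Then $\tau$ is the weak topology, and $X^*$ has countably infinite dimension. If every linear functional on $X^*$ were evaluation at a point of $X$, a Hamel basis of $X^*$ would give an isomorphism of $X$ onto $\mathbb R^{\mathbb N}$. So some linear functional $\ell$ on $X^*$ is not an evaluation.

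We construct a biorthogonal system such that the $e_n^*$ span $X^*$ and $\ell(e_n^*)=1$ for all $n$. Fix a sequence spanning $X^*$. Suppose that $n\ge0$ pairs have been chosen, and let $Y:=\{e_1,\dots,e_n\}^\perp$. Then
$$X^*=\operatorname{span}\{e_1^*,\dots,e_n^*\}\oplus Y.$$
The functional $\ell$ does not vanish on $Y$, since otherwise it would be a combination of $e_1,\dots,e_n$. Choose a two dimensional subspace of $Y$ on which $\ell\ne0$ and which contains the $Y$-component of the next term of the spanning sequence. Take a basis $e_{n+1}^*,e_{n+2}^*$ of this subspace inside $\{\ell=1\}$. As $e_1^*,\dots,e_{n+2}^*$ are linearly independent, there are $e_{n+1},e_{n+2}\in X$ which continue the biorthogonal system. This completes the induction.

Every $x^*$ is now a finite sum $\sum\eta_ne_n^*$, which gives item 1. Under the hypothesis of item 2, $\xi_n$ equals a constant $c$ for all large $n$. The point $x+\sum_n(c-\xi_n)e_n\in X$ then acts on $X^*$ as $c\ell$. Hence $c=0$, and $\xi_n+\eta_n=0$ for large $n$. □

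For a subspace $S\subset Z$ write, as in [13], $S^\vdash:=\{z\in Z\mid[z,s]=0,\ \forall s\in S\}$. On $\mathbb R^3$ let
$$q(b):=b_1^2+b_2^2-b_3^2.$$
The next lemma transplants the Cayley transform of the unilateral shift to the system just constructed. For the standard basis of $\ell^2$, the relation $S_1^\vdash$ is, up to inversion and a factor $2$, the operator studied by Bauschke, Wang and Yao [1, Propositions 3.6 and 3.7].

**Lemma 5.2.** *Under the hypothesis of Theorem 2.3, item 1, there are subspaces $S_1,S_2\subset Z$ with $S_j\subset S_j^\vdash$ such that:*

1. *$\pi$ is nonnegative and not identically zero on $S_1^\vdash$;*
2. *there is a linear surjection $\Phi:S_2^\vdash\to\mathbb R^3$ which vanishes on $S_2$ and satisfies $\pi=q\circ\Phi$ on $S_2^\vdash$.*

*Proof.* Take the system of Lemma 5.1 and put
$$\alpha_n:=\tfrac12(\xi_n+\eta_n),\qquad\beta_n:=\tfrac12(\xi_n-\eta_n),\qquad s_n:=(e_{n+1}+e_n,\ e_{n+1}^*-e_n^*).$$
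For $j=1,2$, let $S_j$ be spanned by $\{0\}\times E^\perp$ and the $s_n$ with $n\ge j$. Since $[z,s_n]=2(\alpha_{n+1}-\beta_n)$ and $E$ is closed,
$$S_j^\vdash=\{z\in E\times X^*\mid\alpha_{n+1}=\beta_n,\ \forall n\ge j\}.$$
All the coordinates $\alpha_l,\beta_l$ vanish on $\{0\}\times E^\perp$. The only nonzero coordinates of $s_n$ are $\beta_n=\alpha_{n+1}=1$. Hence $S_j\subset S_j^\vdash$.

For $z\in S_2^\vdash$ and $m\ge2$,
$$\sum_{n=1}^m\xi_n\eta_n=\sum_{n=1}^m(\alpha_n^2-\beta_n^2)=\alpha_1^2+\alpha_2^2-\beta_1^2-\alpha_{m+1}^2.$$
By item 1 of Lemma 5.1 the sequence $(\alpha_m^2)$ converges, and by item 2 its limit is $0$. So $\pi=q\circ\Phi$ on $S_2^\vdash$, where $\Phi:=(\alpha_1,\alpha_2,\beta_1)$. This map vanishes on $S_2$. It sends the points $(e_1,e_1^*)$, $(e_2,e_2^*)$, $(e_1,-e_1^*)$ of $S_2^\vdash$ to the standard basis of $\mathbb R^3$.

On $S_1^\vdash\subset S_2^\vdash$ we have $\alpha_2=\beta_1$, and therefore $\pi=\alpha_1^2$. This equals $1$ at $(e_1,e_1^*)\in S_1^\vdash$. □

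The extremal examples come from four points of $\mathbb R^3$ forming a lightlike quadrilateral. Such quadrilaterals are also known to be extremal for the width of convex hulls in anti-de Sitter space; see [2].

**Lemma 5.3.** *Let $\rho>-1$ and $K:=1+\sqrt{\rho+2}$. There are a four-point set $\Gamma\subset\mathbb R^3$ and a point $\zeta\in\mathbb R^3$, with $\zeta=0$ if $\rho=0$, such that:*

1. *$q(c)=1$ and $q(c-c')\ge0$ for all $c,c'\in\Gamma$;*
2. $q(\zeta)=\rho/K^2$;
3. *if $q(b-c)\ge0$ for all $c\in\Gamma$, then $q(b-\zeta)\ge-1/K^2$.*

*Proof.* Choose $\theta\in(0,\pi/4]$ and $t\ge0$ with $\cos\theta\cosh t+\sin\theta=K-1$, taking $t=0$ if $\rho\le0$ and $\theta=\pi/4$ if $\rho\ge0$. (In this proof $\pi$ is the usual number.) Put $\gamma:=\sin\theta\cosh t-\cos\theta$ and
$$\Gamma:=\{(\pm\sec\theta,\,0,\,\tan\theta),\ (0,\,\pm\csc\theta,\,-\cot\theta)\},\qquad\zeta:=K^{-1}(\sinh t,\,0,\,\gamma).$$
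If $\rho=0$, then $\zeta=0$. We have $q=1$ on $\Gamma$, and $q(c-c')$ takes only the values $0$, $4\sec^2\theta$ and $4\csc^2\theta$. This is item 1. The identity $(K-1)^2+\gamma^2=\cosh^2t+1$ gives $\sinh^2t-\gamma^2=(K-1)^2-2=\rho$, which is item 2.

Let $b$ be as in item 3, and put $m:=(1+q(b))/2$. The four inequalities $q(b-c)\ge0$ say that
$$|b_1|\le P:=m\cos\theta+b_3\sin\theta,\qquad|b_2|\le R:=m\sin\theta-b_3\cos\theta.$$
Moreover, $(P^2-b_1^2)+(R^2-b_2^2)=m^2-q(b)=(1-m)^2$. The arithmetic–geometric mean inequality, applied to $e^t(P-b_1)$ and $e^{-t}(P+b_1)$, now gives
$$1-m\le\sqrt{P^2-b_1^2}+R\le P\cosh t-b_1\sinh t+R=(K-1)m-K(b_1\zeta_1-b_3\zeta_3).$$
So $m-(b_1\zeta_1-b_3\zeta_3)\ge1/K$, and
$$q(b-\zeta)=2m-1-2(b_1\zeta_1-b_3\zeta_3)+q(\zeta)\ge\frac2K-1+\frac\rho{K^2}=-\frac1{K^2}.\qquad\square$$

**Proof of Theorem 2.3.** *Item 1(a).* Let $A:=S_1$. Since $A\subset A^\vdash$, the form $\pi$ vanishes on the subspace $A$, so $A$ is monotone. Also $\pi(z-a)=\pi(z)-[z,a]$ for $a\in A$. Hence $d_A=\pi$ on $S_1^\vdash$, and $d_A=-\infty$ elsewhere. By Lemma 5.2, $\operatorname{ed}(\varphi_A)=S_1^\vdash$ is monotone and contains a point of positive margin. Proposition 3.1 gives $\mathrm{cl}_R(A)\ne A^{\mu\mu}$.

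*Item 1(b).* Apply Lemma 5.3 with $\rho=r/\varepsilon$, and put
$$\lambda:=K\sqrt\varepsilon=\sqrt\varepsilon+\sqrt{r+2\varepsilon},\qquad A:=\Phi^{-1}(\lambda\Gamma),\qquad w:=0.$$
Choose $z\in S_2^\vdash$ with $\Phi(z)=\lambda\zeta$, taking $z=0$ if $r=0$. Since $\pi=q\circ\Phi$, the set $A$ is monotone, $d_A(w)=\lambda^2$ and $\pi(z-w)=r$. In particular $w\in A^\mu$.

We have $A+S_2=A$, and
$$\pi(b-a-s)=\pi(b-a)-[b,s],\qquad b\in Z,\ a\in A,\ s\in S_2.$$
So $d_A=-\infty$ outside $S_2^\vdash$. On $S_2^\vdash$ the margin is finite, because $\Gamma$ is finite. Thus $\operatorname{ed}(\varphi_A)=S_2^\vdash$. This subspace is not monotone, since $q$ takes negative values. By Theorem 2.2, $\mathrm{cl}_R(A)=A^{\mu\mu}$.

Finally, let $b\in A^\mu\subset S_2^\vdash$. Item 3 of Lemma 5.3 applies to $\Phi(b)/\lambda$ and gives $\pi(b-z)\ge-\lambda^2/K^2=-\varepsilon$. Hence $z\in A^{\mu\mu}_\varepsilon$.

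*Item 2.* The argument is close to that of [13, Lemma 3.4]. The dual of $\mathbb R^I$ consists of the finitely supported families, so every linear functional on $X^*$ is evaluation at a point of $X$.

Suppose that the closures of $A$ differ, so that item 4 of Theorem 2.2 holds. That item is invariant under translations, and we may assume $0\in A$. Then $T:=\operatorname{ed}(\varphi_A)$ is a monotone subspace. It contains a point $z_0=(x,x^*)$ with $\pi(z_0)\ge d_A(z_0)>0$. If $(y,0)\in T$, then $\langle x+ty,x^*\rangle\ge0$ for all real $t$. Therefore
$$(y,0)\in T\ \Longrightarrow\ \langle y,x^*\rangle=0.\tag{12}$$

By (12), the rule $y^*\mapsto-\langle y,x^*\rangle$, for $(y,y^*)\in T$, defines a linear functional on the range of $T$. Extend it to $X^*$, and let $x'\in X$ represent the extension. Then $z':=(x',x^*)\in T^\vdash$. Since $A\subset T$,
$$\varphi_A(z')=\sup_{a\in A}\big(-\pi(a)\big)\le0.$$
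So $z'\in T\cap T^\vdash$, and $\pi(z')=0$. But $(x-x',0)=z_0-z'\in T$, so (12) gives $\pi(z_0)=\pi(z')=0$, a contradiction. □

## 6. On extensions to the bidual

Let $X$ be a real Banach space and let $T\subset X\times X^*$ be maximal monotone and not affine. Marques Alves and Svaiter [10] proved that if some point of $X^{**}\times X^*$ has positive margin with respect to $T$, then $T$ has more than one maximal monotone extension to $X^{**}\times X^*$. Theorem 2.2 gives a lower bound for the disagreement between these extensions.

**Corollary 6.1.** *With $X$ and $T$ as above, let $(x^{**},x^*)\in X^{**}\times X^*$ satisfy*
$$d:=\inf_{(y,y^*)\in T}\langle x^{**}-y,\,x^*-y^*\rangle>0.$$
*For each $\varepsilon$ with $0\le\varepsilon<(3-2\sqrt2)\,d$, some maximal monotone extension of $T$ to $X^{**}\times X^*$ contains a point $(y^{**},y^*)$ with $\langle x^{**}-y^{**},\,x^*-y^*\rangle<-\varepsilon$.*

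*Proof.* Apply Theorem 2.2 in the Banach space $X^*$ to $A:=T^{-1}\subset X^*\times X^{**}$ and $z:=(x^*,x^{**})$. If the assertion fails, then $z\in A^{\mu\mu}_\varepsilon$ and $d_A(z)=d>(3+2\sqrt2)\varepsilon$. So $\operatorname{ed}(\varphi_A)$ is monotone. Its trace on $X^*\times X$ is the inverse of $\operatorname{ed}(\varphi_T)$, which is therefore monotone too. By Proposition 3.1, $T=T^\mu$ is affine, contrary to the hypothesis. □

## References

Results in [1], [8], [13] and [14] are numbered as in the arXiv versions.

[1] H. H. Bauschke, X. Wang, L. Yao: Examples of discontinuous maximal monotone linear operators and the solution to a recent problem posed by B. F. Svaiter, J. Math. Anal. Appl. 370 (2010) 224–241; arXiv:0909.2675.

[2] F. Bonsante, J. Danciger, S. Maloni, J.-M. Schlenker: The induced metric on the boundary of the convex hull of a quasicircle in hyperbolic and anti de Sitter geometry, arXiv:1902.04027.

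[3] F. Bonsante, A. Seppi: Anti-de Sitter geometry and Teichmüller theory, arXiv:2004.14414.

[4] O. Bueno, J. E. Martínez-Legaz, B. F. Svaiter: On the monotone polar and representable closures of monotone operators, J. Convex Analysis 21(2) (2014) 495–505.

[5] R. S. Burachik, A. N. Iusem, B. F. Svaiter: Enlargement of monotone operators with applications to variational inequalities, Set-Valued Anal. 5(2) (1997) 159–180.

[6] A. Dvoretzky: Some results on convex bodies and Banach spaces, in: Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), Jerusalem Academic Press, Jerusalem (1961) 123–160.

[7] S. Fitzpatrick: Representing monotone operators by convex functions, in: Functional Analysis and Optimization (Canberra, 1988), Proc. Cent. Math. Anal. Aust. Natl. Univ. 20, Australian National University, Canberra (1988) 59–65.

[8] Y. García Ramos, J. E. Martínez-Legaz, S. Simons: New results on q-positivity, Positivity 16 (2012) 543–563; arXiv:1111.6094.

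[9] G. W. Mackey: On infinite-dimensional linear spaces, Trans. Amer. Math. Soc. 57 (1945) 155–207.

[10] M. Marques Alves, B. F. Svaiter: Maximal monotone operators with a unique extension to the bidual, J. Convex Analysis 16(2) (2009) 409–421.

[11] J.-E. Martínez-Legaz, B. F. Svaiter: Monotone operators representable by l.s.c. convex functions, Set-Valued Anal. 13(1) (2005) 21–46.

[12] S. Simons: Positive sets and monotone sets, J. Convex Analysis 14(2) (2007) 297–317.

[13] B. F. Svaiter: Non-enlargeable operators and self-cancelling operators, J. Convex Analysis 17(1) (2010) 309–320; arXiv:0807.1090.

[14] M. D. Voisei, C. Zălinescu: Linear monotone subspaces of locally convex spaces, Set-Valued Var. Anal. 18(1) (2010) 29–55; arXiv:0809.5287.
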